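\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]

\title{A short proof of the flow property of the AB-algorithm and its application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AB-algorithm of Lin and Chiang generates a sequence of matrix pencils from a given pencil $A-\lambda B$. Their main theorem says that, if no root of unity other than $1$ is an eigenvalue, then the $i$th and $j$th iterates combine to give the $(i+j)$th. The earlier proofs use the Sherman--Morrison--Woodbury formula and a two-stage induction. We prove the theorem, under the same hypothesis, by dividing the pencil by $A+B$ and splitting a geometric sum into two parts. The same computation shows that all the required inverses exist. We also recover the accelerated algorithm and its convergence, with any integer order $r\geq2$, to the principal square root of a matrix with no eigenvalue in $(-\infty,0]$.
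\end{abstract}

\section{Introduction}

We write $\lambda(A)$ for the spectrum of a square matrix $A$, $\rho(A)$ for its spectral radius, and $\lambda(A,B)$ for the spectrum of the pencil $A-\lambda B$. Thus a complex number $\omega$ lies in $\lambda(A,B)$ exactly when $A-\omega B$ is singular. The open right half plane is $\mathbb{C}^+$, and $I$ is an identity matrix. All statements refer to exact arithmetic.

Let $A,B\in\mathbb{C}^{n\times n}$. A stable deflating subspace of $A-\lambda B$ is spanned by the columns of a full rank matrix $U$ with
\begin{equation}\label{eq:gen}
AU=BU\Lambda,\qquad \rho(\Lambda)<1.
\end{equation}
To compute such a subspace, Lin and Chiang~\cite{LC16} introduced the \emph{AB-algorithm}. It starts from $(A_1,B_1)=(A,B)$ and, for $k\geq2$, sets
\begin{equation}\label{eq:AB}
A_k=A_1(A_1+B_{k-1})^{-1}A_{k-1},\qquad
B_k=B_{k-1}(A_1+B_{k-1})^{-1}B_1.
\end{equation}
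The iteration \emph{breaks down} at step $k$ if $A_1+B_{k-1}$ is singular. Their main result \cite[Theorem~2.3]{LC16} is a discrete-type flow property: if
\begin{equation}\label{cond}
\text{no root of unity other than $1$ belongs to $\lambda(A,B)$,}
\end{equation}
then the indices $1$ and $k-1$ in~\eqref{eq:AB} may be replaced by any two positive integers with sum $k$. This property is what allows the iteration to be accelerated to any order.

We know of two earlier proofs. The one in~\cite{LC16} is a two-stage induction with four applications of the Sherman--Morrison--Woodbury formula. Breakdown is excluded there by a separate argument, which follows the eigenvalues through a simultaneous triangularization. A shorter proof appears in \cite[Example~4.2 and Theorem~3.2]{LC18}. It uses two Sherman--Morrison--Woodbury expansions and two intertwining identities to show that the binary operation behind~\eqref{eq:AB} is associative, assuming that the inverses involved exist. A two-stage induction then gives the flow property.

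The proof below writes down the iterates instead. Closed forms were already known in two special cases: for $B=I$ \cite[Remark~2.1]{LC16}, and for scalars \cite[Example~2.2]{LC18}, where a pair $(x,y)$ produces the iterates
\begin{equation}\label{eq:scalar}
\frac{(x^k,\;y^k)}{x^{k-1}+x^{k-2}y+\cdots+y^{k-1}}.
\end{equation}
Our observation is that~\eqref{eq:scalar} already contains the general case, because $(A+B)^{-1}A$ and $(A+B)^{-1}B$ commute. This way of normalizing a pencil is a standard device for singular differential systems; see Campbell, Meyer and Rose~\cite{CMR76}. What we add is its use for~\eqref{eq:AB}. The resulting proof needs no inversion lemma, canonical form, associativity or limiting argument, and it uses no result of~\cite{LC16,LC18}.

Section~2 contains the proof. Sections~3 and~4, which are not needed for it, recover the accelerated algorithm and the convergence rates for the matrix square root. Section~5 concludes.

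\section{The AB-Algorithm and Its Flow Property}

The following statement is \cite[Theorem~2.3]{LC16}, with the existence of every inverse included in the conclusion.

\begin{Theorem}\label{thm:flow}
Let $A,B\in\mathbb{C}^{n\times n}$ satisfy~\eqref{cond}. Then the iteration~\eqref{eq:AB} never breaks down. For all positive integers $i$ and $j$, the matrix $A_i+B_j$ is nonsingular and
\begin{equation}\label{eq:flow}
A_{i+j}=A_i(A_i+B_j)^{-1}A_j,\qquad
B_{i+j}=B_j(A_i+B_j)^{-1}B_i.
\end{equation}
\end{Theorem}

\begin{proof}
Since $-1\notin\lambda(A,B)$, the matrix $E=A+B$ is nonsingular. Put $P=E^{-1}A$ and $Q=E^{-1}B$. As $Q=I-P$, the matrices $P$, $Q$ and
\[
H_k=\sum_{s=0}^{k-1}P^sQ^{k-1-s}=\prod_{\omega^k=1,\ \omega\neq1}(P-\omega Q),\qquad k\geq1,
\]
all commute. Each factor $P-\omega Q=E^{-1}(A-\omega B)$ is nonsingular by~\eqref{cond}, so we may define
\begin{equation}\label{eq:closed}
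\widetilde A_k=EP^kH_k^{-1},\qquad \widetilde B_k=EQ^kH_k^{-1}.
\end{equation}
Splitting the sum $H_{i+j}$ into the terms with $s\geq i$ and those with $s<i$ gives $H_{i+j}=P^iH_j+Q^jH_i$, that is,
\begin{equation}\label{eq:sum}
\widetilde A_i+\widetilde B_j=EH_{i+j}H_i^{-1}H_j^{-1}.
\end{equation}
This matrix is nonsingular, with inverse $H_iH_jH_{i+j}^{-1}E^{-1}$. Hence
\begin{align*}
\widetilde A_i(\widetilde A_i+\widetilde B_j)^{-1}\widetilde A_j&=EP^{i+j}H_{i+j}^{-1}=\widetilde A_{i+j},\\
\widetilde B_j(\widetilde A_i+\widetilde B_j)^{-1}\widetilde B_i&=EQ^{i+j}H_{i+j}^{-1}=\widetilde B_{i+j}.
\end{align*}
For $(i,j)=(1,k-1)$ these identities are the recursion~\eqref{eq:AB}, and $(\widetilde A_1,\widetilde B_1)=(A,B)$ because $H_1=I$. So the matrices~\eqref{eq:closed} are the iterates $A_k$ and $B_k$, and the two identities are~\eqref{eq:flow}.
\end{proof}

The proof does not require $A$ and $B$ to commute, or any of $A$, $B$ and $B-A$ to be nonsingular. In particular, the eigenvalues $0$, $\infty$ and $1$ may occur with any Jordan structure. The same formulas locate a breakdown when~\eqref{cond} fails; compare \cite[Theorem~2.2]{LC16}.

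\begin{Remark}\label{rem:break}
Suppose that~\eqref{cond} fails, and let $N\geq2$ be the least order of a root of unity $\omega\neq1$ in $\lambda(A,B)$. If $N=2$, then $A+B$ is singular and step $2$ breaks down. If $N>2$, then $H_1,\dots,H_{N-1}$ are nonsingular, and the proof above gives~\eqref{eq:flow} for $i+j<N$. It also gives $A_1+B_{N-1}=EH_NH_{N-1}^{-1}$, which is singular. Thus the iteration breaks down exactly at step $N$, and the hypothesis of Theorem~\ref{thm:flow} cannot be weakened.
\end{Remark}

The two other facts from~\cite{LC16} that we shall need can be read off from~\eqref{eq:closed}.

\begin{Corollary}\label{cor:U}
Assume~\eqref{cond}. Then $B_k-A_k=B-A$ for all $k\geq1$. If moreover $AU=BU\Lambda$, then $A_kU=B_kU\Lambda^k$, and hence
\begin{equation}\label{eq:err}
A_kU(I-\Lambda^k)=(B-A)U\Lambda^k.
\end{equation}
\end{Corollary}

\begin{proof}
Multiplying $Q^k-P^k=H_k(Q-P)$ on the left by $EH_k^{-1}$ gives the first claim. Since $P$ and $Q$ commute, $PU=QU\Lambda$ implies $P^kU=Q^kU\Lambda^k$, and the same multiplication gives $A_kU=B_kU\Lambda^k$. Substituting $B_k=A_k+B-A$ yields~\eqref{eq:err}.
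\end{proof}

\section{The Modified AB-Algorithm}

The accelerated method of \cite[Algorithm~3.1]{LC16} can be written as follows, with its stopping test omitted.

\begin{Algorithm}\label{alg:mod}
Fix an integer $r\geq2$ and set $(\widehat A_1,\widehat B_1)=(A,B)$. For $k=1,2,\dots$:
\begin{enumerate}
\item Set $(A^{(1)},B^{(1)})=(\widehat A_k,\widehat B_k)$.
\item For $\ell=1,\dots,r-1$, compute
\begin{align*}
A^{(\ell+1)}&=A^{(\ell)}(A^{(\ell)}+\widehat B_k)^{-1}\widehat A_k,\\
B^{(\ell+1)}&=\widehat B_k(A^{(\ell)}+\widehat B_k)^{-1}B^{(\ell)}.
\end{align*}
\item Set $(\widehat A_{k+1},\widehat B_{k+1})=(A^{(r)},B^{(r)})$.
\end{enumerate}
\end{Algorithm}

\begin{Corollary}
Under~\eqref{cond}, Algorithm~\ref{alg:mod} never breaks down, and $(\widehat A_k,\widehat B_k)=(A_{r^{k-1}},B_{r^{k-1}})$. If $U$ and $\Lambda$ satisfy~\eqref{eq:gen}, then
\[
\limsup_{k\to\infty}\|\widehat A_kU\|^{1/r^{k-1}}\leq\rho(\Lambda)<1.
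\]
\end{Corollary}

\begin{proof}
If $(\widehat A_k,\widehat B_k)=(A_m,B_m)$, then Theorem~\ref{thm:flow} gives $(A^{(\ell)},B^{(\ell)})=(A_{\ell m},B_{\ell m})$ for $\ell=1,\dots,r$. This proves the first claim. The second follows from~\eqref{eq:err}, since $(I-\Lambda^m)^{-1}\to I$ and $\|\Lambda^m\|^{1/m}\to\rho(\Lambda)$ as $m\to\infty$.
\end{proof}

\section{Application to the Matrix Square Root}

A matrix with no eigenvalue in $(-\infty,0]$ has a unique square root with spectrum in $\mathbb{C}^+$, its principal square root \cite[Theorem~1.29]{Higham08}. In this section $S$ has no negative real eigenvalue, and $0$ is semisimple if it is an eigenvalue. We can then write
\begin{equation}\label{eq:block}
S=T\operatorname{diag}(0,S')\,T^{-1},\qquad
R:=\sqrt S=T\operatorname{diag}(0,\sqrt{S'})\,T^{-1},
\end{equation}
where $S'$ is nonsingular, $\sqrt{S'}$ is its principal square root, and either block may be absent.

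Fix $\gamma>0$ and an integer $r\geq2$. The basic iteration of \cite[Section~4]{LC16} is
\begin{equation}\label{eq:fix}
X_1=\gamma I,\qquad X_{k+1}=(S+\gamma X_k)(\gamma I+X_k)^{-1}.
\end{equation}
Its accelerated form starts from $\widehat X_1=\gamma I$ and sets $\widehat X_{k+1}=Y_r$, where
\begin{equation}\label{eq:acc}
Y_1=\widehat X_k,\qquad
Y_{\ell+1}=(S+\widehat X_kY_\ell)(\widehat X_k+Y_\ell)^{-1},\quad \ell=1,\dots,r-1.
\end{equation}
For $r=2$ this is Newton's method. The underlying scalar rational functions are classical; see~\cite{ABCM14} and the Pad\'e iterations in \cite[Chapters~5 and~6]{Higham08}.

The next theorem recovers \cite[Theorems~4.2 and~4.3, Corollary~4.1]{LC16}. We use a pencil of size $n$ in place of the pencil of size $2n$ used there. Put $C=(\gamma I+R)^{-1}(\gamma I-R)$.

\begin{Theorem}
For $S$ as in~\eqref{eq:block}, the iterations~\eqref{eq:fix} and~\eqref{eq:acc} never break down, $\widehat X_k=X_{r^{k-1}}$, and both sequences converge to $R$.
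\begin{enumerate}
\item If $S$ is nonsingular, then $\rho(C)<1$. For any induced norm with $c:=\|C\|<1$ and all $k\geq1$,
\begin{align*}
\|X_{k+1}-R\|&\leq c\,\frac{1+c^k}{1-c^{k+1}}\,\|X_k-R\|,\\
\|\widehat X_{k+1}-R\|&\leq\frac{2\|R^{-1}\|^{r-1}}{1-c^r}\,\|\widehat X_k-R\|^r.
\end{align*}
\item If $S$ is singular, then in any norm
\[
\frac{\|X_{k+1}-R\|}{\|X_k-R\|}\to1,\qquad
\frac{\|\widehat X_{k+1}-R\|}{\|\widehat X_k-R\|}\to\frac1r.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $A=\gamma I-R$ and $B=\gamma I+R$. The eigenvalues of this pencil are those of $C$, namely $(\gamma-\mu)/(\gamma+\mu)$ with $\mu\in\lambda(R)$. They lie in the open unit disk for $\mu\in\mathbb{C}^+$ and equal $1$ for $\mu=0$, so~\eqref{cond} holds.

The matrices $W_k=A_k+R$ are rational functions of $R$, and so they commute. Corollary~\ref{cor:U} gives $B_k=W_k+R$. By Theorem~\ref{thm:flow}, $W_i+W_j=A_i+B_j$ is nonsingular and
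\[
W_{i+j}=R+(W_i-R)(W_j-R)(W_i+W_j)^{-1}=(S+W_iW_j)(W_i+W_j)^{-1}.
\]
Since $W_1=\gamma I$, both iterations are well defined, with $X_k=W_k$ and $\widehat X_k=W_{r^{k-1}}$. In particular, $A_k$ is the error $X_k-R$.

Suppose that $S$ is nonsingular. Then $\rho(C)<1$, and~\eqref{eq:err} with $U=I$ and $\Lambda=C$ gives $A_k=2RC^k(I-C^k)^{-1}$, which tends to $0$ geometrically. All these factors commute, so
\begin{align*}
A_{k+1}&=C(I-C^k)(I-C^{k+1})^{-1}A_k,\\
A_{rm}&=(2R)^{1-r}(I-C^m)^r(I-C^{rm})^{-1}A_m^r.
\end{align*}
Set $m=r^{k-1}$ and take norms, using $\|I-C^p\|\leq1+c^p\leq2$ and $\|(I-C^p)^{-1}\|\leq(1-c^p)^{-1}$ for $p\geq1$. This proves part~1.

Suppose that $S$ is singular. The iteration~\eqref{eq:fix} respects the blocks in~\eqref{eq:block}. On the zero block it gives $(\gamma/k)I$, and on the other block the error decays geometrically, as just shown. Therefore
\[
k(X_k-R)\to\gamma\,T\operatorname{diag}(I,0)\,T^{-1}\neq0,
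\]
which gives the convergence and both limits in part~2.
\end{proof}

\section{Concluding remarks}

Whenever the AB-algorithm does not break down, its iterates are $A+B$ times rational functions of the single matrix $(A+B)^{-1}A$. The flow property is then the identity $H_{i+j}=P^iH_j+Q^jH_i$ for a geometric sum, and the excluded roots of unity are the zeros of these sums. The argument applies to the iterates of one pencil, which is the full content of the theorem of~\cite{LC16}. It does not address associativity for unrelated pencils, which is treated in~\cite{LC18}, or the effect of rounding errors.

\end{document}
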